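\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{THE}{Theorem}[section]
\newtheorem{LEM}[THE]{Lemma}
\newtheorem{PRO}[THE]{Proposition}
\newenvironment{proof}{\par\noindent\textbf{Proof. }}{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\bphi}{\boldsymbol\phi}
\newcommand{\bdelta}{\boldsymbol\delta}
\newcommand{\btau}{\boldsymbol\tau}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\btheta}{\boldsymbol\theta}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\bDelta}{\boldsymbol\Delta}
\newcommand{\bGamma}{\boldsymbol\Gamma}
\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\RR}{\widetilde{\bbeta}_n}

\begin{document}
\title{Global R-estimation in a Linear Model with Nonexplosive Autoregressive Errors and No Moment Conditions}
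\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jure\v{c}kov\'a, Koul and Picek estimate regression slopes by minimizing a dispersion built from autoregression rank scores. They state a normal limit for stationary errors with exponentially tailed innovations. We show that this dispersion need not be convex, and that the limiting covariance must be computed from the filtered regressors. We then prove that every global minimizer is asymptotically normal, assuming of the innovation distribution function only a positive derivative at one quantile. The autoregression may have unit or nearly unit roots of any multiplicity. For stationary errors, Noether's condition on the regressors suffices. For regressors with a continuous spectrum, the limit is uniform over all nonexplosive autoregressions. For a polynomial trend it holds when the distance of the roots from the unit circle is of larger order than $1/n$, and this order is sharp.
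\end{abstract}

\section{Introduction}

Regression errors in hydrological and economic series are often both persistent and heavy-tailed. From one record it is hard to decide whether they have a unit root, or how many moments they possess. It is therefore useful to have a slope estimator whose limiting distribution requires neither decision.

We consider observations $(y_t,\m x_t)$, $t=1-p,\ldots,n$, from the model
\begin{equation}\label{model}
\begin{aligned}
y_t&=\beta_0+\m x_t^\top\bbeta+\varepsilon_t,\\
\varepsilon_t&=\phi_0+\phi_1\varepsilon_{t-1}+\ldots+\phi_p\varepsilon_{t-p}+u_t\qquad(t\ge1).
\end{aligned}
\end{equation}
The regressors $\m x_t\in\R^s$ are nonrandom, and $u_1,\ldots,u_n$ are \textit{i.i.d.} with distribution function $F$. The initial errors $\varepsilon_{1-p},\ldots,\varepsilon_0$ are arbitrary random variables. The integers $p,s\ge1$ and the law $F$ are fixed, while everything else may depend on $n$. We write $\bphi=(\phi_1,\ldots,\phi_p)^\top$ and
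\[
\phi(z)=1-\sum_{j=1}^p\phi_jz^j=\prod_{j=1}^p(1-\lambda_jz),\qquad \Lambda_n=\max_j|\lambda_j|,
\]
and call the $\lambda_j$ the roots of the autoregression.

Koul and Saleh~\cite{KS} introduced the autoregression rank scores, extending the regression rank scores of~\cite{GJ}. Tests based on them were constructed in~\cite{HJ} and~\cite{Metrika}. Jure\v{c}kov\'a, Koul and Picek~\cite{JKP} inserted these scores, at a level $\alpha\in(0,1)$, into the dispersion of Jaeckel~\cite{Jaeckel}, and called its minimizer the \textit{RR-estimator}. Their Theorem~3.1 assumes stationary errors, a smooth innovation density $f$ with exponential tails and finite Fisher information, and regressors with bounded empirical fourth moments. It asserts a normal limit with covariance $\sigma^2\m Q^{-1}$, where $\sigma^2=\alpha(1-\alpha)/f^2(F^{-1}(\alpha))$ and $\m Q$ is the limiting covariance matrix of the $\m x_t$. Two points there need correction (Section~\ref{examples}). The matrix $\m Q$ must be formed from the filtered regressors $\m x_t-\sum_j\phi_j\m x_{t-j}$. Also, the convexity of the dispersion, on which the proof rests, can fail.

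The filtered regressors are familiar from related work. Davis and Dunsmuir~\cite{DD} proved asymptotic normality of least absolute deviation estimates in regression with stationary ARMA errors, through a local expansion of the criterion. Linden~\cite{Linden} recently treated global minimizers of the joint quantile criterion in panels with autoregressive errors, under moment conditions and with $\bphi$ in the interior of the stationarity region. These two papers allow, respectively, a moving average part and dependent panels, which we do not consider. For autoregressions without regressors, infinite variance was studied in~\cite{DKL} and~\cite{Knight89}, with innovations attracted to a stable law. Canjels and Watson~\cite{CW} found that the least squares Cochrane--Orcutt estimator of a trend behaves poorly when a root is local to unity.

In the present paper we remove the moment conditions and the stationarity together. Theorem~\ref{main} gives a Bahadur representation, a normal limit and $\chi^2$ confidence regions for every minimizer over the whole of $\R^s$. Nothing is assumed about the tails of $F$, not even a logarithmic moment or a domain of attraction. The conditions on the regressors are deterministic, and we verify them in three situations:
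\begin{enumerate}
\item The roots stay in a compact subset of the open unit disc, and the regressors satisfy Noether's condition. This contains the setting of~\cite{JKP}.
\item The regressors form a polynomial trend, and $n(1-\Lambda_n)\to\infty$. When $n(1-\Lambda_n)$ is constant, the limit can be nonnormal.
\item The regressors have a continuous spectrum, and the roots move arbitrarily in the closed unit disc.
\end{enumerate}
We know of no earlier result for this estimator that allows arbitrary tails, or that is uniform over the nonexplosive region.

Section~2 describes the dispersion and lists the conditions. Section~3 proves that the dispersion is asymptotically quadratic and derives the distribution of the RR-estimator. Section~4 treats the three situations above and gives the counterexamples.

\section{Autoregression rank scores and the rank dispersion}

Fix $\alpha\in(0,1)$ and put $e_t(\m b)=y_t-\m x_t^\top\m b$. The autoregression rank scores $\hat a_t(\m b)$ maximize $\sum_{t=1}^ne_t(\m b)a_t$ over $\m a\in[0,1]^n$, subject to
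\[
\sum_{t=1}^n(a_t-1+\alpha)\big(1,e_{t-1}(\m b),\ldots,e_{t-p}(\m b)\big)=\m 0 .
\]
An RR-estimator $\RR$ is any minimizer over $\R^s$ of the dispersion~\cite[(3.4)]{JKP}
\[
\mathcal D_n(\m b)=\sum_{t=1}^ne_t(\m b)\big(\hat a_t(\m b)-1+\alpha\big).
\]
Let $h(u)=u(\alpha-I[u<0])$. Since $h(u)=\max_{0\le a\le1}(a-1+\alpha)u$, linear programming duality gives
\begin{equation}\label{dual}
\mathcal D_n(\m b)=\min_{r_0\in\R,\ \m r\in\R^p}\ \sum_{t=1}^nh\Big(e_t(\m b)-r_0-\sum_{j=1}^pr_je_{t-j}(\m b)\Big).
\end{equation}
A minimizer in (\ref{dual}) is an $\alpha$-autoregression quantile of the residuals. The products $r_j\m b$ in this formula are the source of nonconvexity.

Throughout, $L$ is the lag operator and $\m 1=(1,\ldots,1)^\top\in\R^n$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\op$ for the operator norm. The letter $K$ denotes constants independent of $n$. On the errors we impose the following conditions.
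\begin{enumerate}
\item[\textbf{(F)}] $F$ is differentiable at $F^{-1}(\alpha)$, with derivative $f_\alpha>0$.
\item[\textbf{(A)}] $\Lambda_n\le1+\kappa/n$ for a constant $\kappa\ge0$.
\end{enumerate}

Let $\m z_t=\phi(L)\m x_t$ be the filtered regressors, with mean $\bar{\m z}$ over $t=1,\ldots,n$. Put
\[
\m Q_n=\m Q_n(\bphi)=\sum_{t=1}^n(\m z_t-\bar{\m z})(\m z_t-\bar{\m z})^\top,\qquad
\m c_t=\m Q_n^{-1/2}(\m z_t-\bar{\m z}).
\]
The $n\times s$ matrix $\m C$ with rows $\m c_t^\top$ satisfies $\m C^\top\m C=\m I$ and $\m C^\top\m 1=\m 0$.

For $\bdelta\in\R^p$ write $\delta(z)=\sum_{j=1}^p\delta_jz^j$, and expand
\[
\tau(z)=\delta(z)/\phi(z)=\sum_{i\ge1}\tau_iz^i,\qquad \btau(\bdelta)=(\tau_1,\ldots,\tau_n)^\top .
\]
Under (A), the identity $\delta(z)=\phi(z)\tau(z)$ gives
\begin{equation}\label{dt}
\|\bdelta\|\le K\|\btau(\bdelta)\|\qquad(n\ge p).
\end{equation}
Let $\m T(\bdelta)$ be the $n\times n$ matrix whose $(t,j)$ entry is $\tau_{t-j}$ for $t>j$ and zero otherwise. Let $\bDelta(\bdelta)$ be the $n\times s$ matrix obtained from the rows $(\m Q_n^{-1/2}\delta(L)\m x_t)^\top$ by centering each column. Finally, define the $(p+1)$-dimensional space
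\[
\mathcal H_n=\{\bxi\in\R^n:\ \phi(L)\xi_t\ \text{is constant for}\ p<t\le n\}.
\]
It contains $\m 1$ and every $\btau(\bdelta)$. Our conditions on the regressors are:
\begin{enumerate}
\item[\textbf{(X1)}] $\m Q_n$ is nonsingular for large $n$, and $\max_{1\le t\le n}\|\m c_t\|\to0$.
\item[\textbf{(X2)}] $\sup\{\|\m C^\top\bxi\|:\ \bxi\in\mathcal H_n,\ \|\bxi\|=1\}\to0$.
\item[\textbf{(X3)}] $\sup\{\|\m T(\bdelta)^\top\m C\|+\|\bDelta(\bdelta)\|:\ \|\btau(\bdelta)\|=1\}=o(n^{1/2})$.
\end{enumerate}
Condition (X1) is Noether's condition for the filtered regressors. The other two exclude resonance between regressors and errors: (X2) concerns the paths produced by the initial values and the drift, and (X3) those produced by the innovations.

\section{RR-estimator of $\bbeta$}

Subtracting a constant from $u_t$ changes only $\phi_0$. In the proofs we therefore take $F^{-1}(\alpha)=0$. Put
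\[
\psi_t=\alpha-I[u_t<0],\qquad M(\m g)=\sum_{t=1}^n\{h(u_t-g_t)-h(u_t)\},\quad \m g\in\R^n .
\]
Following the idea of Durbin~\cite{Durbin}, we embed the nonlinear problem (\ref{dual}) in a linear one, in which every lag of $\m x_t$ has a free coefficient. The first four lemmas concern this linear problem. They assume only (F) and (A).

\subsection{The space of lagged errors}

Without moments there need not exist any nonrandom scale for the innovations. We obtain a random one by conditioning on the largest innovation, a classical device for heavy-tailed sums~\cite{Darling}. The resulting conditional law is dominated by an \textit{i.i.d.} law with finite variance.

\begin{LEM}\label{L1}
There are a random element $\zeta$ and a distribution $G$ determined by $\zeta$, with mean $\mu$ and finite variance $\nu^2/n$, that have the following properties.
\begin{enumerate}
\item[(i)] $P(\m u\in B\mid\zeta)\le3\,G^{\otimes n}(B)$ for all Borel sets $B\subset\R^n$.
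\item[(ii)] The total variation distance between $G$ and $F$ is $O_p(1/n)$. For a fixed $\eta_0>0$, with probability tending to one, $G=\omega F$ as measures on $[-\eta_0,\eta_0]$, where the factor $\omega$ tends to $1$ in probability.
\item[(iii)] $n^{1/2}/\nu=O_p(1)$, and $\m v=(\m u-\mu\m 1)/\nu$ satisfies $1/\|\m v\|=O_p(1)$.
\end{enumerate}
\end{LEM}

\begin{proof}
Let $H$ be the distribution function of $|u_1|$. Randomizing at its atoms, construct \textit{i.i.d.} pairs $(u_t,V_t)$ with $V_t$ uniform on $(0,1)$ and $|u_t|=H^{-1}(V_t)$. Let $\zeta=(U,V)$ be the pair with the largest $V_t$, so that $n(1-V)=O_p(1)$. For $0<x<1$ let $F^x$ be the law of $u_1$ given $V_1<x$. Given $\zeta$, the position of the extreme pair is uniform, and the other innovations are \textit{i.i.d.} with law $F^V$. Put
\[
G=(1-1/n)F^V+(1/n)(\text{unit mass at }U).
\]
This law is supported by $[-|U|,|U|]$.

In a sample of size $n$ from $G$, the second component is chosen exactly once with probability $(1-1/n)^{n-1}>1/3$. Given that event, the sample has the conditional law of $\m u$ given $\zeta$. This proves (i).

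The distance between $G$ and $F$ is at most $1-V+1/n$. Choose $\eta_0>0$ with $H(\eta_0)<1$, and work on the event $V>H(\eta_0)$, whose probability tends to one. There $|U|>\eta_0$, and $G=\omega F$ on $[-\eta_0,\eta_0]$ with $\omega=(1-1/n)/V\ge1/2$. This proves (ii). By (F), the restriction of $F$ to $[-\eta_0,\eta_0]$ is nondegenerate, so $\nu^2/n$ is bounded away from zero on this event.

Let $c_0=H(\eta_0/2)/2>0$ and $b=|U|/\nu$. The law $G$ gives mass at least $c_0$ to $[-|U|/2,|U|/2]$. Hence $|\mu|\le(1-c_0/2)|U|$, and
\[
\|\m v\|^2\ge(U-\mu)^2/\nu^2\ge c_0^2b^2/4 .
\]
Under $G^{\otimes n}$ we have $|v_t|\le2b$, so $\|\m v\|^2$ has mean $1$ and variance at most $4b^2$. Let $0<\epsilon\le1/2$. If $c_0^2b^2/4\ge\epsilon$, then $P(\|\m v\|^2<\epsilon\mid\zeta)=0$. Otherwise (i) and Chebyshev's inequality bound this probability by $48b^2\le192\epsilon/c_0^2$. This proves (iii).
\end{proof}

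We write $P_G$ and $\E_G$ for calculations in which $\zeta$ is held fixed and the $u_t$ are \textit{i.i.d.} with law $G$. The $v_t$ are then independent, with mean zero and variance $1/n$. By (i), every event $B$ determined by $(\zeta,\m u)$ satisfies
\begin{equation}\label{transfer}
P(B)\le\E\min\{1,3P_G(B)\}.
\end{equation}
In particular, $P_G(B_n)\le\epsilon+o_p(1)$ implies $\limsup P(B_n)\le3\epsilon$. All bounds obtained under $P_G$ will be transferred to $P$ in this way.

Let $\mathcal X\subset\R^n$ be spanned by $\mathcal H_n$ and the vectors $(x_{t-j,i})_{t=1}^n$, $0\le j\le p$, $1\le i\le s$. This space is nonrandom. Put
\[
\mathcal V=\{\m T(\bdelta)\m v+\bxi:\ \bdelta\in\R^p,\ \bxi\in\mathcal X\}.
\]
Choose $\bdelta^1,\ldots,\bdelta^p$ such that the $\btau(\bdelta^i)$ are orthonormal. Let the columns of $\m W$ be the $\m T(\bdelta^i)\m v$ together with a nonrandom orthonormal basis of $\mathcal X$. Their number $k$ is at most $p+(p+1)(s+1)$. In these coordinates,
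\[
\m T(\bdelta)\m v+\bxi=\m W\btheta,\qquad \|\btheta\|^2=\|\btau(\bdelta)\|^2+\|\bxi\|^2 .
\]
The $t$-th row $\m w_t^\top$ of $\m W$ depends only on $\zeta,u_1,\ldots,u_{t-1}$. Thus it is predictable under $P_G$.

\begin{LEM}\label{L2}
We have $\E_G\|\m W\|^2\le k$, $\ \m W^\top\bpsi=O_p(1)$, and
\begin{equation}\label{excite}
\sup_{\btheta\ne\m 0}\ \|\btheta\|/\|\m W\btheta\|=O_p(1).
\end{equation}
\end{LEM}

\begin{proof}
The first claim follows from $\E_G\|\m T(\bdelta)\m v\|^2=\|\m T(\bdelta)\|^2/n\le\|\btau(\bdelta)\|^2$. By Lemma~\ref{L1}(ii), $\bar\psi=\E_G\psi_1=O_p(1/n)$. The martingale sum $\sum_t(\psi_t-\bar\psi)\m w_t$ has second moment at most $k$ under $P_G$, and $|\bar\psi|\sum_t\|\m w_t\|=o_p(1)$. This gives the second claim.

For (\ref{excite}) we apply a bounded filter that turns the autoregression into a moving average whose window is a small fraction of $n$. The same algebraic transformation is known in digital filtering as scattered look-ahead~\cite{PM}. For an integer $q\ge1$ put
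\begin{equation}\label{filter}
\phi^{[q]}(z)=\prod_{j=1}^p(1-\lambda_j^qz^q),\qquad \tilde\tau(z)=\phi^{[q]}(z)\tau(z).
\end{equation}
Since $\phi$ divides $\phi^{[q]}$, the function $\tilde\tau$ is a real polynomial of degree at most $pq$ without constant term. Denote its coefficient vector by $\tilde\btau\in\R^{pq}$.

Fix an integer $m>p$, let $n\ge m$, and take $q=\lfloor n/m\rfloor$. By (A), $|\lambda_j|^i\le e^\kappa$ for $i\le n$. Expanding each factor of $1/\phi^{[q]}$ up to degree $n$ and using Young's convolution inequality, we get
\begin{equation}\label{growth}
\|\btau(\bdelta)\|\le\{e^\kappa(1+2m)\}^p\|\tilde\btau\|.
\end{equation}
Let $\bPi$ be the $n\times n$ lower triangular Toeplitz matrix of $\phi^{[q]}$. Then $\|\bPi\|_\op\le(1+e^\kappa)^p$, and $\bPi\m T(\bdelta)$ is the lower triangular Toeplitz matrix of $\tilde\tau$.

The vectors $\tilde\btau$ form a $p$-dimensional space. Take an orthonormal basis, with Toeplitz matrices $\widetilde{\m T}_1,\ldots,\widetilde{\m T}_p$. They satisfy $\|\widetilde{\m T}_i\|_\op^2\le pq$ and $\|\widetilde{\m T}_i\|^2\le n$, so $\|\widetilde{\m T}_i^\top\widetilde{\m T}_j\|^2\le pqn$. The diagonal entries of $\widetilde{\m T}_i^\top\widetilde{\m T}_j$ lie in $[-1,1]$, and all but the last $pq$ equal $I[i=j]$. Treating the diagonal and off-diagonal terms separately, we obtain
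\[
\E_G\big|\m v^\top\widetilde{\m T}_i^\top\widetilde{\m T}_j\m v-I[i=j]\|\m v\|^2\big|\le2p/m+(2p/m)^{1/2}.
\]
If $\m P$ is the orthogonal projection onto $\bPi\mathcal X$, then also
\[
\E_G\|\m P\widetilde{\m T}_i\m v\|^2=\|\m P\widetilde{\m T}_i\|^2/n\le kp/m .
\]
Let $Z$ be the sum of the $p^2+p$ random variables whose expectations have just been bounded. Then $\E_GZ\le Km^{-1/2}$, with $K$ independent of $m$. For all $\bdelta$ and all $\bxi\in\mathcal X$,
\[
\|\bPi(\m T(\bdelta)\m v+\bxi)\|^2\ge\|\bPi\m T(\bdelta)\m v\|^2-\|\m P\bPi\m T(\bdelta)\m v\|^2\ge(\|\m v\|^2-Z)\|\tilde\btau\|^2 .
\]
Given $\epsilon>0$, Lemma~\ref{L1}(iii) and (\ref{transfer}) allow us to choose first $c>0$ and then $m$ such that $\|\m v\|^2-Z\ge c$ with probability at least $1-\epsilon$ for large $n$. With (\ref{growth}), this gives $\|\btau(\bdelta)\|\le O_p(1)\|\m W\btheta\|$ uniformly in $\btheta$. Finally, $\|\bxi\|\le\|\m W\btheta\|+\|\m W\|\,\|\btau(\bdelta)\|$.
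\end{proof}

\subsection{Asymptotic quadraticity of the rank dispersion}

Under heavy tails a few rows of $\m W$ may remain large, and $M$ need not be asymptotically quadratic on $\mathcal V$. We show that it is still quadratic in those directions whose coordinates are all small. For $\eta>0$ let
\[
J=\{t:\|\m w_t\|>\eta\},\qquad \m s=\sum_{t\notin J}\psi_t\m w_t,\qquad \m A=\sum_{t\notin J}\m w_t\m w_t^\top .
\]
Then $|J|\le\|\m W\|^2/\eta^2$. Let $M^\circ(\btheta)$ be the part of the sum $M(\m W\btheta)$ over $t\notin J$.

\begin{LEM}\label{L3}
For all $R,\epsilon>0$,
\begin{equation}\label{low}
\lim_{\eta\downarrow0}\limsup_{n\to\infty}P\Big(\sup_{\|\btheta\|\le R}\big|M^\circ(\btheta)+\btheta^\top\m s-\tfrac12f_\alpha\btheta^\top\m A\btheta\big|>\epsilon\Big)=0 .
\end{equation}
Moreover, if $\epsilon_n=o_p(1)$, then
\begin{equation}\label{incr}
M(\m g+\m g')-M(\m g)=-\bpsi^\top\m g'+f_\alpha\m g^\top\m g'+\tfrac12f_\alpha\|\m g'\|^2+o_p(1)
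\end{equation}
uniformly over $\m g,\m g'\in\mathcal V$ with $\|\m g\|,\|\m g'\|\le R$ and $\max_t|g_t'|\le\epsilon_n$.
\end{LEM}

\begin{proof}
Knight's identity~\cite{Knight98} reads
\[
h(u_t-g)-h(u_t)=-g\psi_t+\Psi(u_t,g),\qquad \Psi(u,g)=\int_0^g(I[u<x]-I[u<0])\,dx,
\]
and $0\le\Psi(u,g)\le|g|$. We may assume that $R\eta\le\eta_0$, and that $G=\omega F$ on $[-\eta_0,\eta_0]$ with $\omega\le2$. For $|g|\le\eta_0$, condition (F) gives
\[
\E_G\Psi(u_1,g)=\omega\int_0^g(F(x)-F(0))\,dx,\qquad \E_G\Psi^2(u_1,g)\le K|g|^3 .
\]
The integral equals $\frac12f_\alpha g^2(1+o(1))$ as $g\to0$.

Fix $\btheta$ with $\|\btheta\|\le R$. Under $P_G$, split $\sum_{t\notin J}\Psi(u_t,\m w_t^\top\btheta)$ into a martingale and its compensator. The martingale has variance at most $KR^3\eta k$. The compensator differs from $\frac12f_\alpha\btheta^\top\m A\btheta$ by at most $(K|\omega-1|+o(1))R^2\|\m W\|^2$, where $o(1)$ refers to $\eta\downarrow0$. This proves (\ref{low}) for a single $\btheta$.

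On the ball $\|\btheta\|\le R$, the difference in (\ref{low}) has Lipschitz constant at most
\[
\sum_{t\notin J}\|\m w_t\|\,I\big[|u_t|\le R\|\m w_t\|\big]+f_\alpha R\|\m W\|^2 .
\]
Its $P_G$-expectation is at most $KRk$, uniformly in $\eta$. A finite net of the ball now gives (\ref{low}).

By (\ref{excite}), the coordinate vectors $\btheta$ of $\m g$ and $\m g+\m g'$ are uniformly $O_p(1)$. Hence (\ref{low}) makes the contribution of $t\notin J$ to the remainder in (\ref{incr}) arbitrarily small, with probability arbitrarily close to one, once $\eta$ is small and $n$ is large. For this fixed $\eta$, the contribution of $t\in J$ is at most $(2+2f_\alpha R)|J|\epsilon_n=o_p(1)$.
\end{proof}

The next lemma will take the place of convexity of $\mathcal D_n$.

\begin{LEM}\label{L4}
For each $N\ge0$, $\ \sup\{\|\m g\|:\ \m g\in\mathcal V,\ M(\m g)\le N\}=O_p(1)$.
\end{LEM}

\begin{proof}
Fix $\epsilon\in(0,1)$. By Lemma~\ref{L2} there is $c>0$ such that, for large $n$, with probability at least $1-\epsilon$,
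\begin{equation}\label{good}
\|\m W\|\le1/c\quad\text{and}\quad\|\m W\m e\|\ge c\ \text{ for all unit vectors }\m e .
\end{equation}
Put $\m s'=\sum_{t\notin J}(\psi_t-\bar\psi)\m w_t=\m s+o_p(1)$. We bound it by the method of mixtures~\cite{PLS}. Hoeffding's lemma and predictability give $\E_G\exp(\btheta^\top\m s'-\frac12\btheta^\top\m A\btheta)\le1$ for every $\btheta$. Integrating with respect to $\mathcal N_k(\m 0,\rho^2\m I)$, where $\rho\ge2$, we get
\[
\E_G\Big[\det(\m I+\rho^2\m A)^{-1/2}\exp\big\{\tfrac12\m s'^\top(\m A+\rho^{-2}\m I)^{-1}\m s'\big\}\Big]\le1 .
\]
So, with probability at least $1-3\epsilon$,
\[
\m s'^\top(\m A+\rho^{-2}\m I)^{-1}\m s'\le Y:=k\log(1+\rho^2\|\m W\|^2)+2\log(1/\epsilon).
\]
On this event the Cauchy--Schwarz inequality gives, for all unit $\m e$,
\[
|\rho\,\m e^\top\m s'|\le\tfrac14f_\alpha(\rho^2\m e^\top\m A\m e+1)+Y/f_\alpha .
\]
Combine this with (\ref{low}). There is a constant $K_1$, independent of $\rho$ and $\eta$, with the following property. For each $\rho\ge2$, if $\eta$ is small enough and $n$ is large, then with probability at least $1-5\epsilon$ both (\ref{good}) and
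\[
M^\circ(\rho\m e)\ge\tfrac14f_\alpha\rho^2\m e^\top\m A\m e-K_1\log\rho\qquad(\|\m e\|=1)
\]
hold. We work on this event.

The function $M^\circ$ is convex and vanishes at zero, so $M^\circ(R\m e)\ge(R/\rho)M^\circ(\rho\m e)$ for $R\ge\rho$. Also $h(u-g)-h(u)\ge\alpha_*|g|-|u|$, where $\alpha_*=\min(\alpha,1-\alpha)$. Therefore, for $R\ge\rho$,
\[
M(R\m W\m e)\ge R\Big\{\tfrac14f_\alpha\rho\,\m e^\top\m A\m e+\alpha_*\sum_{t\in J}|\m w_t^\top\m e|-\frac{K_1\log\rho}{\rho}\Big\}-\sum_{t\in J}|u_t| .
\]
By (\ref{good}), either $\m e^\top\m A\m e\ge c^2/2$ or $\sum_{t\in J}|\m w_t^\top\m e|\ge c/2$. Fix $\rho$ so large that $f_\alpha\rho c^2/8\ge\alpha_*c/2$ and $K_1\rho^{-1}\log\rho\le\alpha_*c/4$, and then fix $\eta$. The expression in braces is now at least $\alpha_*c/4$. Hence $M(\m W\btheta)\le N$ implies
\[
\|\btheta\|\le\rho+\frac4{\alpha_*c}\Big(N+\sum_{t\in J}|u_t|\Big).
\]
It remains to bound the last sum. We have $|J|=O_p(1)$, and predictability gives
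\[
P_G\big(|u_t|>x\ \text{for some}\ t\in J\big)\le k\eta^{-2}\{P(|u_1|>x)+O_p(1/n)\}.
\]
Thus $\sum_{t\in J}|u_t|=O_p(1)$.
\end{proof}

We now return to (\ref{dual}). Put $\m d=\m Q_n^{1/2}(\m b-\bbeta)$ and $\bdelta=\m r-\bphi$. By (\ref{model}), the argument of $h$ in (\ref{dual}) equals $u_t-g_t$, where
\begin{equation}\label{g}
\m g=\m g^0+\m C\m d-\bDelta(\bdelta)\m d,\qquad g^0_t=\gamma+\delta(L)\varepsilon_t .
\end{equation}
Here $\gamma$ differs from $r_0$ by a constant depending on $(\bdelta,\m d)$. Consequently
\begin{equation}\label{profile}
\mathcal D_n(\bbeta+\m Q_n^{-1/2}\m d)=\sum_{t=1}^nh(u_t)+\min_{\gamma,\bdelta}M(\m g).
\end{equation}

\begin{PRO}\label{P5}
Assume {\rm(F)}, {\rm(A)} and {\rm(X1)--(X3)}, and put $\m S_n=\m C^\top\bpsi$. For each $N\ge0$,
\begin{equation}\label{local}
\sup\{\|\m g^0\|+\|\m d\|+n^{1/2}\|\btau(\bdelta)\|:\ M(\m g)\le N\}=O_p(1),
\end{equation}
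where the supremum is over $(\gamma,\bdelta,\m d)$. For each $R>0$,
\begin{equation}\label{quad}
\sup_{\|\m d\|\le R}\Big|\mathcal D_n(\bbeta+\m Q_n^{-1/2}\m d)-\mathcal D_n(\bbeta)+\m d^\top\m S_n-\tfrac12f_\alpha\|\m d\|^2\Big|=o_p(1).
\end{equation}
\end{PRO}

\begin{proof}
Let $\varepsilon'_t$ solve $\phi(L)\varepsilon'_t=v_t$ for $t\ge1$, with $\varepsilon'_t=0$ for $t\le0$. Then $\delta(L)\varepsilon'_t=(\m T(\bdelta)\m v)_t$, and $\phi(L)(\varepsilon_t-\nu\varepsilon'_t)=\phi_0+\mu$ for $t\ge1$. Hence, whatever the initial errors are,
\[
\m g^0=\m T(\nu\bdelta)\m v+\bxi\quad\text{with }\bxi\in\mathcal H_n,\qquad \m g-\m g^0\in\mathcal X .
\]
So $\m g,\m g^0\in\mathcal V$. By (\ref{excite}) and Lemma~\ref{L1}(iii), uniformly in $(\gamma,\bdelta,\m d)$,
\begin{equation}\label{coord}
\nu\|\btau(\bdelta)\|+\|\bxi\|\le O_p(1)\|\m g^0\|,\qquad
n^{1/2}\|\btau(\bdelta)\|\le O_p(1)\min(\|\m g\|,\|\m g^0\|).
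\end{equation}
By (X3), $\E_G\|\m C^\top\m T(\bdelta^i)\m v\|^2=\|\m T(\bdelta^i)^\top\m C\|^2/n\to0$ for each $i$. Combining this with (X2), (X3) and (\ref{coord}), we find $\epsilon_n=o_p(1)$ such that, for all $(\gamma,\bdelta,\m d)$,
\begin{equation}\label{orth}
\|\m C^\top\m g^0\|\le\epsilon_n\|\m g^0\|,\qquad \|\bDelta(\bdelta)\|\le\epsilon_n\min(\|\m g\|,\|\m g^0\|).
\end{equation}

On the set where $M(\m g)\le N$, Lemma~\ref{L4} gives $\|\m g\|=O_p(1)$ uniformly. Thus, with probability tending to one, $\epsilon_n\le7/16$ and $\|\bDelta(\bdelta)\|\le1/4$ on this whole set. Then
\[
\|\m g\|\ge\|\m g^0+\m C\m d\|-\tfrac14\|\m d\|
\ge\tfrac34(\|\m g^0\|^2+\|\m d\|^2)^{1/2}-\tfrac14\|\m d\|
\ge\tfrac12(\|\m g^0\|^2+\|\m d\|^2)^{1/2}.
\]
Together with (\ref{coord}), this proves (\ref{local}).

Now let $\|\m g^0\|,\|\m d\|\le R$, and put $\m g'=\m C\m d-\bDelta(\bdelta)\m d$. By (X1), (\ref{orth}) and Lemma~\ref{L2}, we have uniformly
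\begin{gather*}
\max_t|g_t'|=o_p(1),\qquad \bpsi^\top\m g'=\m d^\top\m S_n+o_p(1),\\
\m g^{0\top}\m g'=o_p(1),\qquad \|\m g'\|^2=\|\m d\|^2+o_p(1).
\end{gather*}
Hence (\ref{incr}) gives, again uniformly,
\begin{equation}\label{split}
M(\m g)=M(\m g^0)-\m d^\top\m S_n+\tfrac12f_\alpha\|\m d\|^2+o_p(1).
\end{equation}
Since $\E\|\m S_n\|^2\le s$, the choice $\gamma=0$, $\bdelta=\m 0$ shows that the minimum in (\ref{profile}) is at most $O_p(1)$, uniformly for $\|\m d\|\le R$. By (\ref{local}), all these minima are attained in a common set $\|\m g^0\|\le R'$, with probability arbitrarily close to one if $R'$ is large. Minimize (\ref{split}) over that set. The minimum of $M(\m g^0)$ does not depend on $\m d$, and it cancels when $\mathcal D_n(\bbeta)$ is subtracted. This proves (\ref{quad}).
\end{proof}

The cancellation in the last step is the reason why no limit theory for the autoregression quantile itself is needed.

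\subsection{Consistency and asymptotic distribution of the RR-estimator}

Let $(\hat r_0,\hat{\m r})$ be a minimizer in (\ref{dual}) at $\m b=\RR$, and let $\hat u_t$ be the corresponding arguments of $h$. For nonrandom bandwidths $\ell_n\to0$ with $n\ell_n^3\to\infty$, put
\[
\hat f_\alpha=\frac1{2n\ell_n}\sum_{t=1}^nI[|\hat u_t|\le\ell_n],\qquad \widehat{\m Q}_n=\m Q_n(\hat{\m r}).
\]

\begin{THE}\label{main}
Assume {\rm(F)}, {\rm(A)} and {\rm(X1)--(X3)}. With probability tending to one, $\mathcal D_n$ attains its infimum over $\R^s$. Every measurable choice $\RR$ of a minimizer satisfies
\begin{equation}\label{bahadur}
\m Q_n(\bphi)^{1/2}(\RR-\bbeta)=\frac1{f_\alpha}\sum_{t=1}^n\m c_t\big(\alpha-I[u_t<F^{-1}(\alpha)]\big)+o_p(1),
\end{equation}
and this vector converges in distribution to
\[
\mathcal N_s(\m 0,\sigma^2\m I),\qquad \sigma^2=\alpha(1-\alpha)/f_\alpha^2 .
\]
In particular, $\RR$ is consistent if $\m Q_n(\bphi)^{-1}\to\m 0$. Moreover, $\hat{\m r}-\bphi=O_p(n^{-1/2})$, and each of the statistics
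\begin{equation}\label{chi}
\frac{2\hat f_\alpha}{\alpha(1-\alpha)}\big\{\mathcal D_n(\bbeta)-\mathcal D_n(\RR)\big\},\qquad
\frac{\hat f_\alpha^2}{\alpha(1-\alpha)}(\RR-\bbeta)^\top\widehat{\m Q}_n(\RR-\bbeta)
\end{equation}
converges in distribution to $\chi^2_s$.
\end{THE}

\begin{proof}
The set $\{(\gamma,\bdelta,\m d):M(\m g)\le0\}$ is closed and contains the origin. By (\ref{local}) and (\ref{dt}), it is bounded with probability tending to one. In that case $M(\m g)$ has a global minimizer, and by (\ref{profile}) so does $\mathcal D_n$.

Any $\RR$, together with $(\hat r_0,\hat{\m r})$, corresponds to a point $(\hat\gamma,\hat\bdelta,\hat{\m d})$ of this set. Thus $\hat{\m d}=O_p(1)$ and $\hat\bdelta=O_p(n^{-1/2})$. Compare the values of $\mathcal D_n$ at $\hat{\m d}$ and at $\m S_n/f_\alpha=O_p(1)$. By (\ref{quad}),
\[
\tfrac12f_\alpha\|\hat{\m d}-\m S_n/f_\alpha\|^2\le o_p(1),
\]
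which is (\ref{bahadur}). It also follows that
\[
\mathcal D_n(\bbeta)-\mathcal D_n(\RR)=\|\m S_n\|^2/(2f_\alpha)+o_p(1).
\]
Under $P$ the $\psi_t$ are \textit{i.i.d.}, bounded and centered. By (X1) and the Lindeberg theorem, $\m S_n$ converges in distribution to $\mathcal N_s(\m 0,\alpha(1-\alpha)\m I)$.

It remains to treat $\widehat{\m Q}_n$ and $\hat f_\alpha$. The fitted vector $\hat{\m g}$ has norm $O_p(1)$ by Lemma~\ref{L4}. So (\ref{orth}) gives
\[
\m Q_n^{-1/2}\widehat{\m Q}_n\m Q_n^{-1/2}=(\m C-\bDelta(\hat\bdelta))^\top(\m C-\bDelta(\hat\bdelta))=\m I+o_p(1).
\]
Next, $\hat u_t=u_t-\hat g_t$. For $\epsilon\in(0,1)$, at most $\|\hat{\m g}\|^2/(\epsilon\ell_n)^2=o_p(n\ell_n)$ indices have $|\hat g_t|>\epsilon\ell_n$. The number of indices with $|u_t|\le(1\pm\epsilon)\ell_n$ is binomial, and it equals $2n\ell_nf_\alpha(1\pm\epsilon)(1+o_p(1))$. Letting $\epsilon\downarrow0$ shows that $\hat f_\alpha\to f_\alpha$ in probability. Both limits in (\ref{chi}) follow.
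\end{proof}

\section{Illustration on three types of regressors}

A nonsingular affine change of $\m x_t$ multiplies $\m C$ and $\bDelta(\bdelta)$ by an orthogonal matrix. It therefore does not affect (X1)--(X3).

\subsection{Roots inside the unit disc}

Let $\bar{\m x}$ be the mean of $\m x_{1-p},\ldots,\m x_n$, and let $\m B_n=\sum_{t=1-p}^n(\m x_t-\bar{\m x})(\m x_t-\bar{\m x})^\top$.

\begin{PRO}\label{stable}
Conditions {\rm(X1)--(X3)} hold in each of the following cases.
\begin{enumerate}
\item[(a)] $\sup_n\Lambda_n<1$, the matrix $\m B_n$ is nonsingular for large $n$, and
\[
\max_{1-p\le t\le n}(\m x_t-\bar{\m x})^\top\m B_n^{-1}(\m x_t-\bar{\m x})\to0 .
\]
\item[(b)] $\m x_t=(t,t^2,\ldots,t^s)^\top$ and $n(1-\Lambda_n)\to\infty$.
\end{enumerate}
\end{PRO}

\begin{proof}
In both cases $q=\lceil1/(1-\Lambda_n)\rceil=o(n)$. Use (\ref{filter}) with this $q$. For large $n$ we have $pq\le n$, $|\lambda_j|^q\le e^{-1}$ and $\|\tilde\btau\|\le2^p\|\btau(\bdelta)\|$. The $\ell^1$ norm of power series with weights $(1+i/n)^s$ is submultiplicative. In this norm, each factor $(1-\lambda_j^qz^q)^{-1}$ is bounded by $\sum_{i\ge0}e^{-i}(1+i)^s$. Therefore
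\begin{equation}\label{l1}
\sum_{i\ge1}|\tau_i|(1+i/n)^s\le Kq^{1/2}\|\btau(\bdelta)\| .
\end{equation}
In particular, $\|\m T(\bdelta)^\top\m C\|\le Kq^{1/2}\|\btau(\bdelta)\|$.

Since $\phi(1)\ne0$, every $\bxi\in\mathcal H_n$ has the form $\gamma\m 1+\btau(\bdelta)$. By (\ref{l1}), $|\m 1^\top\btau(\bdelta)|\le o(n^{1/2})\|\btau(\bdelta)\|$, so $\|\btau(\bdelta)\|\le2\|\bxi\|$ for large $n$. Hence $\|\m C^\top\bxi\|\le Kq^{1/2}\max_t\|\m c_t\|\,\|\bxi\|$. It thus suffices to show that $\m Q_n$ is nonsingular and
\begin{equation}\label{suff}
q\max_t\|\m c_t\|^2\to0,\qquad \|\bDelta(\bdelta)\|\le Kq^{1/2}\|\btau(\bdelta)\| .
\end{equation}

(a) We may take $\bar{\m x}=\m 0$ and $\m B_n=\m I$, so that $\max_t\|\m x_t\|\to0$. Then $\sum_{t=1}^n\m z_t\to\m 0$. The inverse of the lower triangular Toeplitz matrix of $\phi$ has operator norm at most $(1-\Lambda_n)^{-p}$, and the $p$ initial regressors are $o(1)$. Hence $(\m e^\top\m Q_n\m e)^{1/2}\ge(1-\Lambda_n)^p-o(1)$ uniformly over unit vectors $\m e$. So $\m Q_n^{-1}$ is bounded, $\max_t\|\m c_t\|\to0$, and $\|\bDelta(\bdelta)\|\le K\|\bdelta\|$. As $q$ is bounded, (\ref{dt}) gives (\ref{suff}).

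(b) The operator $\phi(L)$ is a degree-preserving bijection of the polynomials of degree at most $s$. Hence $\m Q_n$ is nonsingular, and the columns of $\m C$ are polynomials in $t$ of degree at most $s$ with unit norm. The matrix with entries $n^{-1}\sum_t(t/n)^{i+j}$, $0\le i,j\le s$, has a nonsingular limit. So these polynomials satisfy $\|\m c_t\|\le Kn^{-1/2}(1+|t|/n)^s$ for every integer $t$. Up to a term not depending on $t$,
\[
\m Q_n^{-1/2}\delta(L)\m x_t=\sum_{i\ge1}\tau_i\m c_{t-i},
\]
and the series converges absolutely. Now (\ref{l1}) gives (\ref{suff}).
\end{proof}

The design conditions of~\cite{JKP} give $\max_t\|\m x_t\|=O(n^{1/4})$ and $\m B_n^{-1}=O(1/n)$, for fixed initial regressors. They are therefore covered by (a). The Cauchy innovations simulated in~\cite{JKP} are covered by Theorem~\ref{main} as well.

\subsection{Uniformity over the nonexplosive region}

\begin{PRO}\label{unif}
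Let $\m x_{1-p},\m x_{2-p},\ldots$ be a fixed sequence. Suppose that $n^{-1}\sum_{t=1}^n\m x_t\to\m m$ and, for every $j\ge0$,
\[
\frac1n\sum_{t=1}^n(\m x_t-\m m)(\m x_{t+j}-\m m)^\top\to\bGamma(j).
\]
Suppose also that $\bGamma(0)$ is nonsingular and $\ell^{-1}\sum_{j=0}^{\ell}\|\bGamma(j)\|^2\to0$ as $\ell\to\infty$. Then {\rm(X1)--(X3)} hold for every sequence of autoregressions satisfying {\rm(A)}. Consequently, under {\rm(F)}, the limits in Theorem~\ref{main} are uniform over all $\bphi$ with $\max_j|\lambda_j|\le1$, all intercepts and all initial errors.
\end{PRO}

\begin{proof}
Take $\m m=\m 0$ and put $\bGamma(-j)=\bGamma(j)^\top$. For a unit vector $\m e$, the numbers $\m e^\top\bGamma(j)\m e$ are the Fourier coefficients of a nonzero positive measure $\mu_{\m e}$ on the unit circle. By Wiener's theorem it has no atoms. Uniformly in $\m e$ and in bounded $\bphi$,
\[
n^{-1}\m e^\top\m Q_n(\bphi)\m e-\int|\phi(z)|^2\mu_{\m e}(dz)\to0 .
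\]
The integral is positive and continuous in $(\m e,\bphi)$, so $\m Q_n^{-1}=O(1/n)$ by compactness. The convergence at $j=0$ implies $\max_{t\le n}\|\m x_t\|=o(n^{1/2})$, which gives (X1). Also $\|\bDelta(\bdelta)\|\le K\|\bdelta\|\le K\|\btau(\bdelta)\|$.

The $m$-th row of $\m T(\bdelta)^\top\m C$ is $\sum_{t>m}\tau_{t-m}\m c_t^\top$. So (X2) and the rest of (X3) follow once we show that each column $(c_t)$ of $\m C$ satisfies
\begin{equation}\label{delay}
\sup\Big\{\Big|\sum_{t=m+1}^n\xi_{t-m}c_t\Big|:\ 0\le m<n,\ \bxi\in\mathcal H_n,\ \|\bxi\|\le1\Big\}\to0 .
\end{equation}
Fix $\ell>p$. Any $\ell$ consecutive entries of $\bxi$ form a vector of $\mathcal H_\ell\subset\R^\ell$, where $\mathcal H_\ell$ is defined with the same $\bphi$. Let $\m P_\ell$ be the orthogonal projection onto this space, and put
\[
\m c_{[j]}=(c_{j+1},\ldots,c_{j+\ell})^\top,\qquad \m R=\sum_{j=0}^{n-\ell}\m c_{[j]}\m c_{[j]}^\top .
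\]
Apart from at most $2\ell$ exceptions, each index in $(m,n]$ lies in exactly $\ell$ of the windows $(j,j+\ell]\subset(m,n]$. The squared norms of the corresponding pieces of $\bxi$ add up to at most $\ell$. By the Cauchy--Schwarz inequality, the supremum in (\ref{delay}) is at most
\[
\Big(\frac1\ell\sum_j\|\m P_\ell\m c_{[j]}\|^2\Big)^{1/2}+2\ell\max_t|c_t|
\le\big((p+1)^{1/2}\|\m R\|/\ell\big)^{1/2}+o(1).
\]
The $(i,i')$ entry of $\m R$ is at most $K\sum_{|j|\le p}\|\bGamma(i-i'+j)\|+o(1)$ in absolute value. Hence
\[
\limsup_{n\to\infty}\|\m R\|^2/\ell^2\le K\ell^{-1}\sum_{j=0}^{\ell+p}\|\bGamma(j)\|^2 ,
\]
with $K$ independent of $\ell$. Letting $\ell\to\infty$ proves (\ref{delay}). Theorem~\ref{main} now applies along every sequence of parameters and initial errors in the stated range, which is the asserted uniformity.
\end{proof}

The hypotheses hold for almost every path of a stationary ergodic sequence with a finite nonsingular covariance matrix and autocovariances tending to zero. For such regressors, independent of the errors, the statistics (\ref{chi}) give asymptotically valid confidence regions with no preliminary unit root test and no knowledge of the tails.

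\subsection{Counterexamples}\label{examples}

\textit{The covariance depends on the autoregression.} Let $p=1$, fix $|\phi_1|<1$, and take stationary Gaussian errors. For serially uncorrelated regressors with covariance matrix $\m Q$, we have $n^{-1}\m Q_n(\bphi)\to(1+\phi_1^2)\m Q$. For $x_t=t/n$, we have $n^{-1}\m Q_n(\bphi)\to(1-\phi_1)^2\m Q$ with $\m Q=1/12$. By Theorem~\ref{main}, the covariance $\sigma^2\m Q^{-1}$ stated in~\cite{JKP} is incorrect in both cases unless $\phi_1=0$. In the second case, with $\phi_1=0.7$, a nominal $95\%$ interval based on it has limiting coverage $2\Phi(0.3\times1.96)-1\approx0.44$.

\medskip\noindent
\textit{The dispersion need not be convex.} Keep these errors and take $x_t=t/n$. The choice $r_1=1$ in (\ref{dual}) gives an upper bound for $\mathcal D_n(b)$ that does not depend on $b$, because $r_0$ absorbs the slope. A convex function that is bounded above on $\R$ is constant. By (\ref{quad}), $\mathcal D_n$ is nonconstant, and hence nonconvex, with probability tending to one.

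\medskip\noindent
\textit{The order $1/n$ in Proposition~\ref{stable}(b) is sharp.} The next result is an analogue of the least squares phenomenon in~\cite{CW}. It also shows that (X2) and (X3) cannot both be omitted from Theorem~\ref{main}.

\begin{PRO}
Let $p=s=1$, $x_t=t$, $\alpha=1/2$, $u_t\sim\mathcal N(0,1)$, $\phi_0=\varepsilon_0=0$, and $\phi_1=1-a/n$ with $a>0$ fixed. Then {\rm(F)}, {\rm(A)} and {\rm(X1)} hold, but $\m Q_n^{1/2}(\RR-\bbeta)$ converges in distribution to a law with infinite first absolute moment.
\end{PRO}

\begin{proof}
Here $c_t$ is the centered linear trend of unit norm, so (X1) holds, and $\bDelta(\delta)=(n\delta/a)\m C$. Formula (\ref{g}) becomes
\[
g_t=\vartheta_0n^{-1/2}+\vartheta_1\varepsilon_{t-1}/n+\vartheta_2c_t,\qquad \vartheta_1=n\delta,\quad\vartheta_2=(1-\vartheta_1/a)d .
\]
Let $\m Z$ be the matrix of these three regressors. We first minimize $M(\m Z\boldsymbol\vartheta)$ over all $\boldsymbol\vartheta\in\R^3$.

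By Donsker's theorem, the normalized partial sums of $(u_t,\psi_t)$ converge to $(B,\,b_1B+b_2B')$. Here $B$ and $B'$ are independent standard Brownian motions, and $b_2>0$ because $\psi_t$ is not a linear function of $u_t$. Put
\[
\m Y(x)=\Big(1,\ \int_0^xe^{-a(x-y)}dB(y),\ \sqrt{12}\,(x-\tfrac12)\Big)^\top .
\]
The rows of $n^{1/2}\m Z$, as a process in $x=t/n$, converge to $\m Y$ jointly with these partial sums. They are predictable, and the $\psi_t$ are bounded, centered and \textit{i.i.d.} In this situation the discrete stochastic integrals converge jointly as well~\cite[Theorem~2.2]{KP}:
\[
(\m Z^\top\m Z,\ \m Z^\top\bpsi)\ \stackrel{d}{\longrightarrow}\ \Big(\int_0^1\m Y\m Y^\top dx,\ \int_0^1\m Y\,d(b_1B+b_2B')\Big).
\]
The limiting matrix is almost surely nonsingular, and the entries of $\m Z$ are uniformly $o_p(1)$. The columns of $\m Z$ lie in $\mathcal V$. So Lemma~\ref{L4} and (\ref{incr}) with $\m g=\m 0$ show that every unrestricted minimizer equals $f_\alpha^{-1}(\m Z^\top\m Z)^{-1}\m Z^\top\bpsi+o_p(1)$.

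Hence $(\hat\vartheta_1,\hat\vartheta_2)$ converges in distribution to a pair $(\Theta_1,\Theta_2)$ which, given $B$, is nondegenerate bivariate normal. In particular, with probability tending to one, no unrestricted minimizer has $\vartheta_1=a$. The RR-estimators then correspond exactly to the unrestricted minimizers, and
\[
\hat d=\frac{a\hat\vartheta_2}{a-\hat\vartheta_1}\ \stackrel{d}{\longrightarrow}\ \frac{a\Theta_2}{a-\Theta_1}.
\]
Given $B$, the density of $(\Theta_1,\Theta_2)$ is continuous and positive at $(a,1)$. The ratio therefore has infinite first absolute moment.
\end{proof}

\section{Conclusion}

The precision of the RR-estimator depends on the nuisance autoregression through $\m Q_n(\bphi)$. After normalization by this matrix, its first-order distribution depends on the error process only through the number $f_\alpha$. This holds for every global minimizer of a possibly nonconvex dispersion, for arbitrary tails, and for roots up to and including the unit circle, provided that the regressors satisfy (X1)--(X3). Both $\m Q_n(\bphi)$ and $f_\alpha$ are estimated consistently from the same fit.

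Our argument does not cover roots beyond $1+\kappa/n$, dependent innovations, or an order $p$ that grows with $n$.

\end{document}
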